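\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\calM}{\mathcal M}
\newcommand{\calH}{\mathcal H}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calA}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Err}{\operatorname{Err}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Optimal rates for learning manifold diffusion semigroups\\ with graph transition matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N$ i.i.d.\ samples on an unknown $d$-dimensional manifold, Cheng and Wu proved that powers of a graph transition matrix approximate the heat semigroup $Q_tf$ in $\infty$-norm at the rate $N^{-2/(d+6)}$, up to logarithms, when $f$ is bounded and the sampling density is $C^3$. We determine the best exponent that any transition matrix can attain. For a $C^\alpha$ density and $f$ of H\"older smoothness $\beta\ge0$, it equals $\beta/d+\min\{1/2,\alpha/d\}$. The upper bound is achieved, up to an arbitrarily small loss in the exponent, by a reversible random walk built from Gaussian affinities through repeated right-normalization and extrapolation. It holds for all diffusion times simultaneously, in and out of sample. For bounded $f$ and fixed $t$ we obtain the minimax rate $N^{-1/2}$ without loss, in every dimension under uniform sampling and for $d\le5$ under a $C^3$ density. The same matrix estimates the heat kernel entrywise to any prescribed polynomial order.
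\end{abstract}

\section{Introduction}

\paragraph{Overview}
A random walk on a point cloud is the standard discrete model of Brownian motion on the manifold underlying the data. Let $x_1,\dots,x_N$ be drawn from a density $p$ on a closed $d$-dimensional manifold $\calM\subset\R^D$, both unknown. Write $Q_t=e^{t\Delta}$ for the heat semigroup, $\calH_t$ for its kernel, $V$ for the volume measure, and $\rho_Xf=(f(x_i))_{i\le N}$. We ask how accurately a stochastic matrix $P$, computed from the samples alone, can satisfy
\[
P^n\rho_Xf\approx\rho_XQ_tf,\qquad t=n\sigma^2,
\]
when $f$ has little or no regularity.

Cheng and Wu \cite{CW} study the matrix
\begin{equation}\label{eq:old}
\tilde P=\diag(Ww)^{-1}W\diag(w),\qquad w_j=\Big(\sum_iW_{ji}\Big)^{-1},
\end{equation}
where $W$ is the Gaussian affinity of bandwidth $\sigma$. For positive $p\in C^3$, bounded $f$ and $n\ll N^2$, their Theorem 3.2 gives, with high probability,
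\begin{equation}\label{eq:CW}
\|\tilde P^n\rho_Xf-\rho_XQ_tf\|_\infty\le C\|f\|_\infty\Big((1+t+\log n)\sigma^2+(t+\sqrt t)\sqrt{\frac{\log N}{N\sigma^{d+2}}}\Big).
\end{equation}
The best $\sigma$ yields $N^{-2/(d+6)}$ up to logarithms. Their bounds for uniform $p$ and for H\"older $f$ have the same exponent. We keep the form \eqref{eq:old}, change the two ingredients $w$ and $W$, and obtain the optimal exponent.

\paragraph{Main results}
Let $p\in C^\alpha$ for an integer $\alpha\ge1$. Let $f$ have H\"older smoothness $\beta\ge0$, where $\beta=0$ means that $f$ is bounded. Fix a small $\eta>0$ and put $h=N^{-1/d+\eta}$. For each $\sigma\in[h,1]$ we construct a reversible transition matrix $\hat P$, independent of $f$. Theorem \ref{thm:main} shows that, with high probability and for all $n\ge1$,
\begin{equation}\label{eq:new}
\|\hat P^n\rho_Xf-\rho_XQ_tf\|_\infty\le C\|f\|_{(\beta)}\Err(t),\qquad
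\Err(t):=h^\beta\Big(\sqrt{\frac{\log N}{N\min\{t,1\}^{d/2}}}+h^\alpha\Big).
\end{equation}
Theorem \ref{thm:lower} shows that, at a fixed time, every stochastic matrix has worst-case error at least $cN^{-\beta/d}(N^{-1/2}+N^{-\alpha/d})$. As $\eta\downarrow0$, the exponents of $N^{-1}$ compare as follows.
\begin{center}
\begin{tabular}{lcc}
Setting & \cite{CW} & This paper (optimal)\\ \hline
$f$ bounded, $p$ uniform & $2/(d+6)$ & $1/2$\\
$f$ bounded, $p\in C^3$ & $2/(d+6)$ & $\min\{1/2,3/d\}$\\
$f\in C^{0,\beta}$, $p$ uniform & $2/(d+6)$ & $\beta/d+1/2$\\
$f\in C^{0,\beta}$, $p\in C^3$ & $2/(d+6)$ & $\beta/d+\min\{1/2,3/d\}$
\end{tabular}
\end{center}
If only $w$ is changed and the Gaussian affinity is kept, the bias term of \eqref{eq:CW} remains, but the sampling error no longer depends on $\sigma$ (Theorem \ref{thm:gauss}). Theorem \ref{thm:out} extends \eqref{eq:new} out of sample and gives an entrywise heat kernel bound.

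These results concern modified matrices, and we claim no new rate for $\tilde P$ itself. The constants grow quickly as $\eta$ decreases, so the results are about rates and not about performance at moderate $N$.

\paragraph{Notation}
Positive constants $c,C$, the constants in big-O, and the threshold for ``large $N$'' depend only on $\calM$, $\alpha$, $\beta$, $\min p$, $\|p\|_{C^\alpha}$ and the parameters $\eta,A$ of Section \ref{sec:setup}. Throughout, $N$ is large. A quantity is $O(N^{-\infty})$ if it is $O(N^{-j})$ for every $j$. We write $t_*=\min\{t,1\}$, and $\|x-y\|$ is the Euclidean distance. An integral operator and its kernel share a symbol, $S^*$ has the transposed kernel, and $\|S\|_{a\to b}$ is the norm from $L^a(V)$ to $L^b(V)$. In particular, $\|S\|_{1\to\infty}=\sup|S(x,y)|$ for continuous kernels.

\subsection{Attempt by using quadrature weights}

One multiplication by $\tilde P$ has a sampling error $O(\sigma\sqrt{\log N/(N\sigma^d)})$ on a Lipschitz function, and \eqref{eq:CW} adds such errors over $t/\sigma^2$ steps. It is natural to try to remove them by choosing $w$ so that $\mu=\sum_jw_j\delta_{x_j}$ is an accurate positive quadrature rule for $V$.

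There are two obstacles. First, $V$ is unknown, so there are no given moments to match. Second, accuracy on smooth functions says nothing about a bounded $f$, and gives only about $N^{-\beta/d}$ for a H\"older $f$. The remaining factor in \eqref{eq:new} must come from cancellation in $\sum_jw_jf(x_j)$, although the weights depend nonlinearly on the same samples.

\paragraph{Dependence subtlety and our approach}
We repeat the degree normalization a bounded number of times at slowly increasing bandwidths. Each repetition squares the quadrature error (Lemma \ref{lem:quad}). To control $\E\mu$, we use that a weight depends essentially only on the mutual distances of nearby samples. Translating these samples in a chart shows that the density of $\E\mu$ is almost as smooth as $p$. The quadrature property forces its local averages to be almost one, so the density is uniformly close to one (Lemma \ref{lem:mean}). A stability estimate in weighted total variation then gives concentration (Lemma \ref{lem:conc}). As a result, a sampling error is incurred only once, on the rough part of $f$.

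\subsection{Related works}

\paragraph{Graph Laplacians and heat kernel estimation}
For a fixed eigenpair of a graph Laplacian, Garc\'ia Trillos, Li and Venkatraman \cite{GLV} obtain the rate $N^{-2/(d+4)}$ in $H^1$, up to logarithms. Armstrong and Venkatraman \cite{AV} treat sparse Euclidean graphs, and Bae and Polonik \cite{BP} derive first-order expansions under uniform sampling. Chaubet and Divol \cite{CD} find minimax spectral rates for density-weighted Laplacians on a known manifold. Heat kernels are reconstructed from eigenpairs in \cite{DWW}. The high accuracy of our heat kernel estimate is consistent with the fast estimation of smooth manifolds from noiseless data \cite{AL}.

\paragraph{Normalization and extrapolation}
The right-normalization in \eqref{eq:old} is due to Coifman and Lafon \cite{CL}. Its iteration with a fixed kernel is the density compensation method of Pipe and Menon \cite{PM}; the related Sinkhorn normalization is analyzed in \cite{WR}. We raise its order, keeping the weights positive, by the geometric extrapolation of Terrell and Scott \cite{TS}. Products of Gaussian operators on manifolds are studied in \cite{SWW}, and expansions of these operators in \cite{LL}. The combination of powers in \eqref{eq:Z} is a multi-product formula \cite{Chin}; see \cite{Kou} for extrapolation of Chernoff products.

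\paragraph{Monte Carlo integration}
The rate $N^{-1/2-\beta/d}$ and the argument for Theorem \ref{thm:lower}(i) go back to Bakhvalov \cite{Bak}. Delyon and Portier \cite{DP} showed that dividing by a kernel density estimate can accelerate Monte Carlo integration. Leluc et al.\ \cite{LPSZ} attain Bakhvalov's rate for $\beta\le1$ on manifolds, using the known sampling measure and possibly negative weights. Here the measure is unknown and the weights must be nonnegative.

\section{Heat semigroup approximation}

\subsection{Set-up and assumptions}\label{sec:setup}

\begin{assumption}\label{as:M}
$\calM$ is a closed connected $C^\infty$ submanifold of $\R^D$ of dimension $d\ge1$, with the induced metric.
\end{assumption}
\begin{assumption}\label{as:p}
The samples are independent with law $pV$, where $\min p>0$ and $p\in C^\alpha(\calM)$ for an integer $\alpha\ge1$.
\end{assumption}
\begin{assumption}\label{as:s}
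For a fixed $\eta\in(0,1/d)$, we have $h:=N^{-1/d+\eta}\le\sigma\le1$.
\end{assumption}

Let $\calF_0$ be the bounded Borel functions with the supremum norm. For $\beta>0$, let $\calF_\beta$ be the H\"older space $C^{j,\beta-j}(\calM)$ with $j=\lceil\beta\rceil-1$. The norm of $\calF_\beta$ is written $\|\cdot\|_{(\beta)}$. Define
\[
K_s(x,y)=(4\pi s)^{-d/2}e^{-\|x-y\|^2/(4s)},\qquad K_s\nu(x)=\int K_s(x,y)\,d\nu(y)
\]
for a measure $\nu$, and $K_sg=K_s(gV)$ for a function $g$.

Fix any integer $A\ge\alpha+\beta$, and set $\kappa=A+9$ and $\theta=\eta/(5d)$. Let $L$ and then $k$ be the least positive integers with
\begin{equation}\label{eq:par}
2^{L-3}\delta\ge\kappa,\qquad k\delta\ge\kappa,\qquad\text{where }\delta:=\theta/(L+1).
\end{equation}
The normalization bandwidths are
\[
r_l=N^{-1/d+(l+1)\delta}\quad(0\le l\le L),\qquad r:=r_L=N^{-1/d+\theta}\le h .
\]
For $1\le a\le k$, put $c_a=(-1)^{a-1}\binom ka$ and $b_a=(-1)^{k-a}a^k/(a!(k-a)!)$. Taking $k$-th finite differences of monomials gives
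\begin{equation}\label{eq:mom}
\sum_ac_a=\sum_ab_a=1,\qquad\sum_ac_aa^j=\sum_ab_aa^{-j}=0\quad(1\le j<k).
\end{equation}

The \emph{right-normalization} $w$ is defined by the recursion
\begin{equation}\label{eq:rec}
\mu_0=\frac1N\sum_j\delta_{x_j},\qquad \mu_{l+1}=G_l\mu_l,\qquad G_l=\prod_{a=1}^k(K_{ar_l^2}\mu_l)^{-c_a},\qquad \mu:=\mu_L=\sum_jw_j\delta_{x_j}.
\end{equation}
All weights are positive. A single round with $k=1$ would give the inverse degrees of \eqref{eq:old}. With $W_s=(K_s(x_i,x_j))_{i,j}$, let
\[
P_s=\diag(W_sw)^{-1}W_s\diag(w).
\]
Put $\epsilon=\sigma^2$, $m=\lfloor\epsilon/(kr^2)\rfloor$ and $\tau=\epsilon/m$. Then $N^\delta\le m\le N^2$ and $kr^2\le\tau\le2kr^2$. The \emph{affinity} $\hat W$ and the \emph{transition matrix} $\hat P$ are
\begin{equation}\label{eq:Z}
\begin{gathered}
Z=\Big(\sum_{a=1}^kb_aP_{\tau/a}^{\,a}\Big)^m\diag(w)^{-1},\qquad \hat W_{ij}=\tfrac12\max\{Z_{ij}+Z_{ji},0\},\\
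\hat P=\diag(\hat Ww)^{-1}\hat W\diag(w).
\end{gathered}
\end{equation}
Thus $\hat P$ is the random walk on the undirected graph with edge weights $w_i\hat W_{ij}w_j$. If a row of $\hat W$ vanishes, we set $\hat P=I$. The construction depends on $(\alpha,\beta)$ only through the upper bound $A$.

\subsection{Manifold kernel integral estimates}

This subsection is deterministic. The function $q_s=K_s1$ lies in $[c,C]$ for $0<s\le1$. Define
\[
T_s=q_s^{-1}K_s,\qquad \bar K_s=\sum_ac_aK_{as},\qquad R_s=\sum_ab_aT_{s/a}^{\,a}.
\]

\begin{lemma}\label{lem:exp}
Let $0<s\le1/k$.
\begin{itemize}
\item[(i)] $\|\bar K_sg-g\|_\infty+\|\sum_ac_aT_{as}^*g-g\|_\infty\le Cs^k\|g\|_{C^{2k}}$, and $\|\prod_aq_{as}^{-c_a}-1\|_\infty\le Cs^k$.
\item[(ii)] $\|\bar K_sg-g\|_\infty\le Cs^{\lambda/2}\|g\|_{(\lambda)}$ for $\lambda\in\{\alpha,\beta\}$.
\item[(iii)] $\|(R_s-Q_s)g\|_\infty+\|(R_s^*-Q_s)g\|_\infty\le Cs^{k+1}\|g\|_{C^{2k+2}}$.
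\end{itemize}
\end{lemma}

\begin{proof}
Call a family of operators $S_s$ \emph{regular} if there are differential operators $\calA_i$ of order at most $2i$, with smooth coefficients, such that
\[
\Big\|S_sg-\sum_{i<j}s^i\calA_ig\Big\|_\infty\le C_js^j\|g\|_{C^{2j}}\qquad\text{for every }j\ge0 .
\]
A product of two regular families is regular, and the formal series multiply. To see this, expand the right factor to order $j$, and then expand the left factor to order $j-i$ on each term $\calA_ig$.

We check that $K_s$ is regular. Let $\chi$ be a smooth radial cutoff on $T_x\calM$, equal to one near zero and supported within half the injectivity radius. Let $J_x$ be the Jacobian of $\exp_x$. Up to $O(e^{-c/s})\|g\|_\infty$, we have $K_sg(x)=I(\sqrt s)$, where
\[
I(z)=(4\pi)^{-d/2}\int_{T_x\calM}e^{-\Theta(z,u)/4}(\chi J_x)(zu)\,g(\exp_xzu)\,du,\qquad
\Theta(z,u)=\frac{\|\exp_x(zu)-x\|^2}{z^2}.
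\]
The function $\Theta$ is smooth across $z=0$. On the support of the integrand, $\Theta\ge c|u|^2$ and $|\partial_z^i\Theta|\le C_i|u|^{i+2}$. Hence $\|I\|_{C^{2j}[-1,1]}\le C_j\|g\|_{C^{2j}}$. The substitution $u\mapsto-u$ shows that $I$ is even. Taylor's formula now gives regularity, with $\calA_ig(x)=I^{(2i)}(0)/(2i)!$. Since $\Theta=|u|^2+O(z^2|u|^4)$ and $J_x(zu)=1+O(z^2|u|^2)$, the series begins with $1+s(\Delta+\omega)$ for a smooth function $\omega$.

In particular $q_s=1+s\omega+\cdots$, and $1/q_s$ and $\log q_s$ have expansions to all orders. Therefore $T_s$ and $T_s^*=K_sq_s^{-1}$ are regular, and both series begin with $1+s\Delta$. Part (i) follows from \eqref{eq:mom}.

Part (ii) for $\lambda=0$ is the boundedness of $K_s$. For $0<\lambda\le2k$, mollify $g$ in charts at scale $\sqrt s$, using a kernel with vanishing moments. This gives $g'$ with $\|g-g'\|_\infty+s^k\|g'\|_{C^{2k}}\le Cs^{\lambda/2}\|g\|_{(\lambda)}$. Apply (i) to $g'$.

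For (iii), let $\calA_i$ be the coefficients of $T_s$. For $i\ge1$, the coefficient of $s^i$ in $T_{s/a}^a$ is
\[
\sum_{j=1}^ia^{-i}\binom aj\sum_{\substack{i_1+\dots+i_j=i\\ i_1,\dots,i_j\ge1}}\calA_{i_1}\cdots\calA_{i_j}.
\]
This is a polynomial in $1/a$ of degree at most $i-1$, with constant term $\Delta^i/i!$. By \eqref{eq:mom}, the series of $R_s$ agrees with that of $e^{s\Delta}$ through order $k$. The family $Q_s$ is regular by Taylor's formula in time, which proves the bound for $R_s$. The same computation applies to $R_s^*$.
\end{proof}

Combining (iii) with heat smoothing gives a uniform bound on kernels.

\begin{lemma}\label{lem:pop}
We have $\|R_\tau^i\|_{\infty\to\infty}\le C$ for $i\le m$, and $\|R_\tau^m-Q_\epsilon\|_{1\to\infty}\le CN^{1-\kappa}$.
\end{lemma}

\begin{proof}
Let $E=R_\tau-Q_\tau$. By Lemma \ref{lem:CW} and $\sum_ab_a=1$, we have $\|E\|_{1\to1}+\|E\|_{\infty\to\infty}\le C\tau$. The first claim follows because $m\tau\le1$. Next, for $0\le j\le m$,
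\begin{equation}\label{eq:EQ}
\|EQ_{j\tau}\|_{1\to\infty}+\|Q_{j\tau}E\|_{1\to\infty}\le C\tau^{-d/2}(j+1)^{-k-1}.
\end{equation}
For $j=0$ this holds because the kernels of $T_{\tau/a}^a$ and $Q_\tau$ are $O(\tau^{-d/2})$. For $j\ge1$, apply Lemma \ref{lem:exp}(iii) to $\calH_{j\tau}(\cdot,y)$, whose $C^{2k+2}$ norm is $O((j\tau)^{-k-1-d/2})$ by Lemma \ref{lem:heat}.

Expand $(Q_\tau+E)^m$. There are $\binom mi$ terms $Q_{j_0\tau}EQ_{j_1\tau}\cdots EQ_{j_i\tau}$ with $i\ge1$ factors $E$. In each of them, the largest $j_l$ satisfies $j_l+1\ge m/(i+1)$. Apply \eqref{eq:EQ} to that factor and an adjacent $E$. Bound the factors on their left in $\|\cdot\|_{\infty\to\infty}$ and those on their right in $\|\cdot\|_{1\to1}$. This gives
\[
\|R_\tau^m-Q_\epsilon\|_{1\to\infty}\le C\tau^{-d/2}\sum_{i\ge1}\frac{m^i}{i!}(C\tau)^{i-1}\Big(\frac{i+1}m\Big)^{k+1}\le C\tau^{-d/2}m^{-k}.
\]
Finally, $\tau^{-d/2}\le N$ and $m^{-k}\le N^{-k\delta}\le N^{-\kappa}$.
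\end{proof}

\subsection{Analysis of the right-normalization}

Let $J=2k+d+1$. For $0<s\le1$, $g\in C^J(\calM)$ and a signed measure $e$, define
\[
|g|_{s,b}=\sum_{j\le J}s^j\|\nabla^jg\|_{L^b}\quad(b=1,\infty),\qquad [e]_s=\sup\Big\{\Big|\int g\,de\Big|:\ |g|_{s,1}\le1\Big\}.
\]
The Leibniz rule gives $|gg'|_{s,b}\le C|g|_{s,b}|g'|_{s,\infty}$, uniformly in $s$. Differentiating the Gaussian gives $|\nabla_x^i\nabla_y^jK_u|\le Cu^{-(i+j)/2}K_{2u}$ for $i,j\le J$ and $u\le1$. Consequently, for $s^2\le u\le1$,
\begin{equation}\label{eq:smooth}
|K_ue|_{s,\infty}\le C[e]_s,\qquad |K_ug|_{s,\infty}\le C\|g\|_\infty,\qquad |1/q_u|_{s,\infty}\le C.
\end{equation}

Let $\calE\subset\calM^N$ be the event that
\[
\|K_{ar_0^2}(\varphi\mu_0)-\varphi p\|_\infty\le N^{-\delta/4}\qquad\text{for all }1\le a\le k,\ \varphi\in\{1,1/p\}.
\]

\begin{lemma}\label{lem:quad}
The probability of $\calE^c$ is $O(N^{-\infty})$, also conditionally on $x_1=x$, uniformly in $x$. On $\calE$:
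\begin{itemize}
\item[(i)] $c\le K_{ar_l^2}\mu_l\le C$ on $\calM$ for $l<L$ and $a\le k$. Also, $\mu_l\le C\mu_0$ and $K_u\mu_l\le C$ for $l\le L$ and $r_0^2\le u\le1$.
\item[(ii)] $[\mu-V]_r\le CN^{-\kappa}$.
\end{itemize}
\end{lemma}

\begin{proof}
At a fixed point, $K_{ar_0^2}(\varphi\mu_0)$ is an average of independent variables with size and variance $O(r_0^{-d})$. Its mean is $\varphi p+O(r_0)$, and $r_0=o(N^{-\delta/4})$. By Lemma \ref{lem:F}, a deviation of $N^{-\delta/4}/2$ from the mean has probability at most $2\exp(-cN^{\delta/2})$. The Lipschitz constants are polynomial in $N$, so a union bound over a net of polynomial size proves the first claim. Fixing $x_1$ changes each average by $O(N^{-d\delta})$, which gives the conditional claim.

Now work on $\calE$, and put $e_l=\mu_l-V$ and $\gamma_l=[e_l]_{r_l}$. The embedding $W^{J,1}\subset C^{2k}$ and the bound $r_{l+1}^{-d-1}\le N^2$ show that
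\begin{equation}\label{eq:sob}
|g|_{r_{l+1},1}\le1\quad\Longrightarrow\quad r_l^{2k}\|g\|_{C^{2k}}\le CN^{2-2k\delta}\le CN^{-\kappa}.
\end{equation}

\smallskip\noindent Step 1. The first round.
We have $K_{ar_0^2}\mu_0\in[c,C]$ and, since $\sum_ac_a=1$, $G_0=p^{-1}(1+O(N^{-\delta/4}))$. So $\mu_1\le C\mu_0$. The case $\varphi=1/p$ of $\calE$ and positivity of the kernel give $K_{ar_0^2}\mu_1=1+O(N^{-\delta/4})$. Hence $\|\bar K_{r_0^2}e_1\|_\infty\le CN^{-\delta/4}$. By symmetry of the kernel,
\[
\int g\,de_1=\int g\,\bar K_{r_0^2}e_1\,dV+\int(g-\bar K_{r_0^2}g)\,de_1 .
\]
Lemma \ref{lem:exp}(i) and \eqref{eq:sob} yield $\gamma_1\le CN^{-\delta/4}$.

\smallskip\noindent Step 2. Each later round squares the error.
Let $1\le l<L$, and suppose that $\mu_l\le C\mu_0$ and $\gamma_l\le CN^{-\delta/4}$. Write $s=r_l$ and
\[
K_{as^2}\mu_l=q_{as^2}(1+\xi_a),\qquad\xi_a=K_{as^2}e_l/q_{as^2}.
\]
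By \eqref{eq:smooth}, $|\xi_a|_{s,\infty}\le C\gamma_l$. Thus $K_{as^2}\mu_l\in[c,C]$ and $\mu_{l+1}\le C\mu_0$. Let $U=\prod_a(1+\xi_a)^{-c_a}-1$. The chain rule and Lemma \ref{lem:exp}(i) give
\[
|U|_{s,\infty}\le C\gamma_l,\qquad\Big\|U+\sum_ac_a\xi_a\Big\|_\infty\le C\gamma_l^2,\qquad\|G_l-1-U\|_\infty\le Cs^{2k}.
\]
Take $g$ with $|g|_{r_{l+1},1}\le1$, so that also $|g|_{s,1}\le1$. Then
\[
\int g\,de_{l+1}=\int g\,de_l+\int gU\,dV+\int gU\,de_l+O(s^{2k}\|g\|_\infty).
\]
The third integral is $O(\gamma_l^2)$, because $|gU|_{s,1}\le C\gamma_l$. Since $\int g\xi_a\,dV=\int T_{as^2}^*g\,de_l$, the first two integrals sum to
\[
\int\Big(g-\sum_ac_aT_{as^2}^*g\Big)de_l+O(\gamma_l^2)=O(s^{2k}\|g\|_{C^{2k}}+\gamma_l^2).
\]
Here we used Lemma \ref{lem:exp}(i) and $|e_l|(\calM)\le C$. By \eqref{eq:sob}, $\gamma_{l+1}\le C(\gamma_l^2+N^{-\kappa})$.

Since $L$ is fixed, induction gives $\gamma_L\le C(N^{-2^{L-3}\delta}+N^{-\kappa})$, and (ii) follows from \eqref{eq:par}. It remains to bound $K_u\mu_l$. The bound $K_{r_0^2}\mu_0\le C$ shows that balls of radius $r_0$ have $\mu_0$-mass $O(r_0^d)$. By covering, balls of any radius $s\ge r_0$ have mass $O(s^d)$. Summing over annuli gives $K_u\mu_l\le CK_u\mu_0\le C$.
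\end{proof}

Rough integrands require information about the mean of $\mu$. By exchangeability, $\E\int g\,d\mu=\int g\nu\,dV$, where
\[
\nu(x)=Np(x)\,\E[w_1\mid x_1=x].
\]

\begin{lemma}\label{lem:mean}
$\|\nu-1\|_\infty\le Ch^\alpha$.
\end{lemma}

\begin{proof}
\noindent Step 1. Local averages of $\nu$.
Run \eqref{eq:rec} on any configuration of at most $N$ points with initial masses $1/N$, and denote the masses by $w_j^{(l)}$. The sum $K_{ar_l^2}\mu_l(x_j)$ lies between $cw_j^{(l)}$ and $CN^2\max_iw_i^{(l)}$. By induction on $l$,
\begin{equation}\label{eq:crude}
N^{-C}\le w_j^{(l)}\le N^C,\qquad N^{-C}\le K_{ar_l^2}\mu_l(x_j)\le N^C.
\end{equation}
So $\calE^c$ contributes $O(N^{-\infty})$ to the expectations below. Lemma \ref{lem:quad}, \eqref{eq:smooth}, Lemma \ref{lem:exp}(i) and $r^{2k}\le N^{-\kappa}$ give
\begin{equation}\label{eq:avg}
\nu\le C,\qquad\bar K_{r^2}\nu=\E\,\bar K_{r^2}\mu=1+O(N^{-\kappa}).
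\end{equation}

\smallskip\noindent Step 2. Locality.
Let $\bar r=N^\theta r$. Take any subsample that contains all samples within distance $\bar r$ of $x_1$. Let $\bar w_j^{(l)}$ be the masses computed from it, again starting from $1/N$. We claim that
\[
\bar w_j^{(l)}=w_j^{(l)}(1+O(N^{-\infty}))\qquad\text{if }\|x_j-x_1\|\le(1-l/L)\bar r .
\]
This is clear for $l=0$. To pass to $l+1$, compare the two versions of $K_{ar_l^2}\mu_l(x_j)$. The induction hypothesis applies to the terms with $\|x_i-x_j\|\le\bar r/L$. By \eqref{eq:crude}, the other terms total at most $N^C\exp(-cN^{2\theta})$, while both sums are at least $N^{-C}$. This proves the claim. In particular, $\bar w_1^{(L)}=w_1+O(N^{-\infty})$ for every configuration.

\smallskip\noindent Step 3. Smoothness of $\nu$.
Fix finitely many charts $\psi:\{|z|<3\}\to\calM$ such that the images of $\{|z|<1\}$ cover $\calM$. Let $\Omega=\{|u|<C\bar r\}$, with $C$ so large that $\psi(z+\Omega)$ contains every point of $\calM$ within distance $\bar r$ of $\psi(z)$ when $|z|<1$. Let $\varrho$ be the Lebesgue density of $pV$ in the chart, and put
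\[
\pi(z)=\int_\Omega\varrho(z+u)\,du,\qquad\Lambda=N^{4d\theta}.
\]
Since $N\pi(z)\le CN^{2d\theta}$, the set $\psi(z+\Omega)$ contains more than $\Lambda$ of $x_2,\dots,x_N$ with probability $O(N^{-\infty})$. Let $F_\ell(z,u)$ be the final mass of $\psi(z)$ in the configuration $\psi(z),\psi(z+u_1),\dots,\psi(z+u_\ell)$. By Step 2 and \eqref{eq:crude}, $\nu(\psi(z))=\bar\nu(z)+O(N^{-\infty})$, where
\[
\bar\nu(z)=Np(\psi(z))\sum_{0\le\ell\le\Lambda}\binom{N-1}{\ell}(1-\pi(z))^{N-1-\ell}\int_{\Omega^\ell}F_\ell(z,u)\prod_{i=1}^\ell\varrho(z+u_i)\,du .
\]
The domains of integration do not depend on $z$.

Call a positive function $\Phi(z)$ \emph{tame} if $|\partial_z^j\Phi|\le C\Lambda^j\Phi$ for all partial derivatives of order $j\le\alpha$. Sums and integrals of tame functions are tame with the same constant, whatever the number of terms. Fixed real powers and products of boundedly many tame functions are tame with a larger constant. Also, $\Phi$ is tame if $|\partial_z^j\log\Phi|\le C\Lambda$ for $1\le j\le\alpha$. This last criterion applies to $p\circ\psi$ and to:
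\begin{itemize}
\item $\prod_i\varrho(z+u_i)$, because $\ell\le\Lambda$ and $\log\varrho\in C^\alpha$;
\item $(1-\pi)^{N-1-\ell}$, because $|\partial^j\pi|\le C\bar r^d$ and $N\bar r^d\le\Lambda$;
\item $K_{ar_l^2}(\psi(z+u),\psi(z+u'))$ for $u,u'\in\Omega$, because $\bar r^2/r_l^2\le\Lambda$ and
\[
\big|\partial_z^j\|\psi(z+u)-\psi(z+u')\|^2\big|\le C|u-u'|^2\le C\bar r^2 .
\]
\end{itemize}
Following the $L$ rounds of \eqref{eq:rec}, we find that $F_\ell$ is tame, uniformly in $\ell$ and $u$. Hence $\bar\nu$ is tame. It is bounded by \eqref{eq:avg}, so $\|\bar\nu\|_{C^\alpha}\le C\Lambda^\alpha$.

A fixed partition of unity now gives a function $\nu'$ on $\calM$ with $\|\nu'\|_{C^\alpha}\le C\Lambda^\alpha$ and $\|\nu-\nu'\|_\infty=O(N^{-\infty})$. By \eqref{eq:avg} and Lemma \ref{lem:exp}(ii),
\[
\|\nu-1\|_\infty\le\|\nu'-\bar K_{r^2}\nu'\|_\infty+CN^{-\kappa}\le C(r\Lambda)^\alpha+CN^{-\kappa}.
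\]
Since $r\Lambda=N^{-1/d+(4d+1)\theta}\le h$ and $N^{-\kappa}\le h^\alpha$, the lemma follows.
\end{proof}

We call $\Psi:\calM\to(0,\infty)$ \emph{slowly varying} if $\Psi(y)\le e^{\|y-z\|/r}\Psi(z)$ for all $y,z$.

\begin{lemma}\label{lem:conc}
Let $g$ be a fixed Borel function with $|g|\le\Psi$, where $\Psi$ is slowly varying. For each $\zeta>0$, with probability at least $1-N^{-\zeta}$ for $N$ large depending also on $\zeta$,
\[
\Big|\int g\,d(\mu-V)\Big|\le C_\zeta\Big(\|\Psi\|_{L^2}\sqrt{\frac{\log N}N}+h^\alpha\|\Psi\|_{L^1}\Big).
\]
Moreover, $\E|\int g\,d(\mu-V)|\le C(N^{-1/2}\|\Psi\|_{L^2}+h^\alpha\|\Psi\|_{L^1})$.
\end{lemma}

\begin{proof}
Let $X,X'\in\calE$, and mark by a prime the objects computed from $X'$. We have
\[
\mu_{l+1}-\mu_{l+1}'=G_l(\mu_l-\mu_l')+(G_l-G_l')\mu_l'.
\]
By Lemma \ref{lem:quad}(i), $G_l\le C$ and $|G_l-G_l'|\le C\sum_aK_{ar_l^2}|\mu_l-\mu_l'|$. For $u=ar_l^2$ we have $e^{\|y-z\|/r}K_u(y,z)\le CK_{2u}(y,z)$, and so
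\[
\int\Psi(y)K_u(y,z)\,d\mu_l'(y)\le C\Psi(z)K_{2u}\mu_l'(z)\le C\Psi(z).
\]
It follows that $\int\Psi\,d|\mu_{l+1}-\mu_{l+1}'|\le C\int\Psi\,d|\mu_l-\mu_l'|$. After $L$ rounds, $Y(X)=\int g\,d\mu$ satisfies
\[
|Y(X)-Y(X')|\le\mathsf d(X,X'):=\frac CN\sum_{j:\,x_j\ne x_j'}\big(\Psi(x_j)+\Psi(x_j')\big)\qquad(X,X'\in\calE).
\]
As in Combes \cite{Com}, we extend $Y$ from the good event by setting
\[
\bar Y(X)=\inf_{X'\in\calE}\{Y(X')+\mathsf d(X,X')\}.
\]
Since $\mathsf d$ is a metric, $\bar Y$ is $1$-Lipschitz for $\mathsf d$ on $\calM^N$ and equals $Y$ on $\calE$. It is bounded by $C\|\Psi\|_\infty$. It is universally measurable, because its strict sublevel sets are projections of Borel sets.

The $j$-th Doob martingale difference of $\bar Y$ is at most $CN^{-1}(\Psi(x_j)+\E\Psi(x_1))$ in absolute value. So Lemma \ref{lem:F} applies with $b=C\|\Psi\|_\infty/N$ and $v=C\|\Psi\|_{L^2}^2/N$. Slow variation gives
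\[
\|\Psi\|_\infty\le Cr^{-d/2}\|\Psi\|_{L^2}\le C\sqrt{N/\log N}\,\|\Psi\|_{L^2}.
\]
Hence $|\bar Y-\E\bar Y|\le C_\zeta\sqrt{v\log N}$ outside an event of probability $N^{-\zeta}/2$. Also $\operatorname{Var}\bar Y\le v$. By \eqref{eq:crude}, $\E|Y-\bar Y|=O(N^{-\infty})\|\Psi\|_{L^2}$. Finally, Lemma \ref{lem:mean} gives $|\E Y-\int g\,dV|\le Ch^\alpha\|\Psi\|_{L^1}$. Both claims follow.
\end{proof}

\subsection{One-step analysis}

We extend the matrices of Section \ref{sec:setup} to kernels on $\calM\times\calM$. Kernels with a hat act and are composed by integration against $\mu$, while $T_s$, $R_s$ and $Q_s$ continue to use $V$. Put
\[
\hat T_s(x,y)=\frac{K_s(x,y)}{K_s\mu(x)},\qquad\hat R=\sum_ab_a\hat T_{\tau/a}^{\,a},
\]
\[
\hat W(x,y)=\tfrac12\max\{\hat R^m(x,y)+\hat R^m(y,x),0\},\qquad\hat Q(x,y)=\frac{\hat W(x,y)}{\int\hat W(x,z)\,d\mu(z)}.
\]
Whenever the denominators are positive, $(P_s^n)_{ij}=\hat T_s^n(x_i,x_j)w_j$ and $(\hat P^n)_{ij}=\hat Q^n(x_i,x_j)w_j$.

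\begin{lemma}\label{lem:one}
On $\calE$, the kernel $\hat Q$ is well defined, and
\[
\sup|\hat Q-\calH_\epsilon|+\sup|\hat T_\epsilon-T_\epsilon|\le CN^{4-\kappa}.
\]
\end{lemma}

\begin{proof}
Write $|\cdot|_r=|\cdot|_{r,\infty}$, and let $\|\cdot\|_{\rm op}$ be the associated operator norm on $C^J(\calM)$. Let $r^2\le s\le1$. By Lemma \ref{lem:quad}(ii), \eqref{eq:smooth} and the Leibniz rule,
\[
|K_s(g\mu)-K_sg|_r\le CN^{-\kappa}|g|_r .
\]
Taking $g=1$ gives $|1/K_s\mu-1/q_s|_r\le CN^{-\kappa}$. Also $|K_s(\cdot,y)|_r\le Cs^{-d/2}\le CN$. Therefore
\begin{equation}\label{eq:T}
\begin{aligned}
|T_sg|_r&\le C\|g\|_\infty,&\|\hat T_s-T_s\|_{\rm op}&\le CN^{-\kappa},\\
|T_s(\cdot,y)|_r&\le CN,&\qquad|\hat T_s(\cdot,y)-T_s(\cdot,y)|_r&\le CN^{1-\kappa}.
\end{aligned}
\end{equation}
This proves the claim about $\hat T_\epsilon$.

Since $k$ is fixed and $\tau/k\ge r^2$, the four bounds \eqref{eq:T} also hold for the pair $R_\tau,\hat R$. The first of them and Lemma \ref{lem:pop} give $\|R_\tau^i\|_{\rm op}\le C$ for $i\le m$. Expanding in powers of $\hat R-R_\tau$, we get
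\[
\|\hat R^{m-1}-R_\tau^{m-1}\|_{\rm op}\le C\big((1+CN^{-\kappa})^m-1\big)\le CN^{2-\kappa}.
\]
Now $\hat R^m(\cdot,y)=\hat R^{m-1}[\hat R(\cdot,y)]$, and likewise for $R_\tau$. Together with Lemma \ref{lem:pop}, this gives $\sup|\hat R^m-\calH_\epsilon|\le CN^{3-\kappa}$. The same bound holds for $\hat W$, because $\calH_\epsilon$ is symmetric and nonnegative.

By Lemma \ref{lem:heat}, $|\calH_\epsilon(x,\cdot)|_r\le CN$. So Lemma \ref{lem:quad} gives $\int\hat W(x,z)\,d\mu(z)=1+O(N^{3-\kappa})$. Dividing finishes the proof.
\end{proof}

By Lemma \ref{lem:heat}, the proof is unaffected if we set $\hat W(x,y)=0$ for $\|x-y\|>\sigma\log^2N$. The graph can therefore be taken to be local.

\subsection{Multi-step analysis}

We state the next lemma for a general pair of kernels, since it is used again in Section \ref{sec:gauss}. A kernel is \emph{Markov} for a measure if it is nonnegative and integrates to one in its second variable.

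\begin{lemma}\label{lem:multi}
Let $S$ be a deterministic Markov kernel for $V$. Assume that, for all $n\ge1$ and $x\in\calM$, with $t=n\epsilon$:
\begin{itemize}
\item[(a)] $|S^n(x,\cdot)|_{r,\infty}+|S^n(\cdot,x)|_{r,\infty}\le CN$;
\item[(b)] $S^n(x,\cdot)\le\Psi$ for some slowly varying $\Psi$ with $\|\Psi\|_{L^1}\le C$ and $\|\Psi\|_\infty\le Ct_*^{-d/2}$.
\end{itemize}
On $\calE$, let $\hat S$ be a Markov kernel for $\mu$ with $\sup|\hat S-S|\le CN^{4-\kappa}$. Then:
\begin{itemize}
\item[(i)] On $\calE$, $\sup|\hat S^n-S^n|\le CN^{-A-1}$ for $1\le n\le N^3$.
\item[(ii)] For each $f\in\calF_\beta$, with probability at least $1-N^{-A-1}$, the event $\calE$ holds and $\|\hat S^nf-S^nf\|_\infty\le C\|f\|_{(\beta)}\Err(t)$ for all $1\le n\le N^3$.
\end{itemize}
\end{lemma}

\begin{proof}
For $g=S^i(\cdot,y)$, hypothesis (a) and Lemma \ref{lem:quad} give
\[
|\hat Sg(x)-Sg(x)|\le CN^{5-\kappa}+\Big|\int S(x,z)g(z)\,d(\mu-V)(z)\Big|\le CN^{5-\kappa}.
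\]
Since $\hat S$ contracts the supremum norm, $\sup|\hat S^{i+1}-S^{i+1}|\le\sup|\hat S^i-S^i|+CN^{5-\kappa}$. Part (i) follows, because $8-\kappa=-A-1$.

For (ii), let $\|f\|_{(\beta)}\le1$, and write $f=f_0+f_1$ with $f_0=\bar K_{r^2}f$. By \eqref{eq:smooth} and Lemma \ref{lem:exp}(ii), $|f_0|_{r,\infty}\le C$ and $\|f_1\|_\infty\le Ch^\beta$. Use (i), and apply Lemma \ref{lem:quad}(ii) to $S^n(x,\cdot)f_0$. On $\calE$ this gives, for $n\le N^3$,
\begin{equation}\label{eq:red}
\hat S^nf(x)-S^nf(x)=\int S^n(x,y)f_1(y)\,d(\mu-V)(y)+O(N^{-A-1}).
\end{equation}
The integrand is deterministic and bounded by $Ch^\beta\Psi$, where $\|\Psi\|_{L^2}^2\le Ct_*^{-d/2}$. For fixed $(n,x)$, Lemma \ref{lem:conc} bounds the integral by $C_\zeta\Err(t)$ with probability at least $1-N^{-\zeta}$.

By (a), the integral is $CN^2$-Lipschitz in $x$ on $\calE$. Take a union bound over $n\le N^3$ and over an $N^{-A-3}$-net of $\calM$, with $\zeta=d(A+3)+A+5$. Since $N^{-A-1}\le h^{\alpha+\beta}$, this proves (ii).
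\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:M}--\ref{as:s}, let $\beta\ge0$, $f\in\calF_\beta$ and $t=n\sigma^2$. For large $N$:
\begin{itemize}
\item[(i)] With probability at least $1-N^{-A-1}$, simultaneously for all $n\ge1$,
\[
\|\hat P^n\rho_Xf-\rho_XQ_tf\|_\infty\le C\|f\|_{(\beta)}\,h^\beta\Big(\sqrt{\frac{\log N}{Nt_*^{d/2}}}+h^\alpha\Big).
\]
\item[(ii)] For each fixed $t_0>0$,
\[
\E\sup_{n:\,t\ge t_0}\|\hat P^n\rho_Xf-\rho_XQ_tf\|_\infty\le C_{t_0}\|f\|_{(\beta)}\,h^\beta\big(N^{-1/2}+h^\alpha\big).
\]
\end{itemize}
\end{theorem}

Since $h\le\sigma\le\sqrt{t_*}$, the bound in (i) with $\alpha=3$ and $\beta=0$ is at most a constant times \eqref{eq:CW}, for every $n$ and every $\sigma\in[h,1]$. Taking $A\ge6$ matches the probability $1-N^{-7}$ in \cite{CW}. If $\alpha>d/2$, the choice $\eta\le1/d-1/(2\alpha)$ gives $h^\alpha\le N^{-1/2}$. Then (ii) is $O(N^{-1/2})$ for bounded $f$, with no logarithm and no loss in the exponent. For uniform $p$, any $\alpha$ may be used.

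\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\|f\|_{(\beta)}\le1$. We apply Lemma \ref{lem:multi} with $S=\calH_\epsilon$ and $\hat S=\hat Q$, so that $S^n=\calH_t$ and $\hat P^n\rho_Xf=\rho_X\hat Q^nf$. Lemma \ref{lem:one} gives the hypothesis on $\hat S$. Since $t_*\ge r^2$, Lemma \ref{lem:heat} gives (a), and it gives (b) with $\Psi(y)=Ct_*^{-d/2}e^{-\|x-y\|/\sqrt{t_*}}$. This proves (i) for $n\le n_0:=N^3$.

If $n\ge n_0$, then $t\ge N$, and $Q_tf$ is within $Ce^{-cN}$ of the mean $\bar f=\int f\,dV/V(\calM)$. Each value of $\hat Q^nf$ is a convex combination of values of $\hat Q^{n_0}f$. Hence
\begin{equation}\label{eq:long}
\|\hat Q^nf-Q_tf\|_\infty\le\|\hat Q^{n_0}f-\bar f\|_\infty+Ce^{-cN}\le\|\hat Q^{n_0}f-Q_{n_0\epsilon}f\|_\infty+Ce^{-cN},
\end{equation}
which completes (i).

For (ii), let $Y_t(x)=\int\calH_t(x,y)f_1(y)\,d(\mu-V)(y)$. For $t\ge t_0$ we have $Y_t=Q_{t-t_0/2}Y_{t_0/2}$, so $\|Y_t\|_\infty\le C_{t_0}\|Y_{t_0/2}\|_{L^1}$. The expectation bound of Lemma \ref{lem:conc}, with the constant function $\Psi=C_{t_0}h^\beta$, gives
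\[
\E\|Y_{t_0/2}\|_{L^1}\le C_{t_0}h^\beta(N^{-1/2}+h^\alpha).
\]
On $\calE$, use \eqref{eq:red} and \eqref{eq:long}. On $\calE^c$, which has probability $O(N^{-\infty})$, the error is at most $2\|f\|_\infty$ because $\hat P$ is stochastic.
\end{proof}

\section{Theoretical extensions}

\subsection{Gaussian affinity without extrapolation}\label{sec:gauss}

The matrix $P_\epsilon$ differs from $\tilde P$ in \eqref{eq:old} only in the vector $w$. This change alone removes the factor $\sigma^{-(d+2)/2}$ from \eqref{eq:CW}.

\begin{theorem}\label{thm:gauss}
Under the assumptions of Theorem \ref{thm:main}, with probability at least $1-N^{-A-1}$, for all $1\le n\le N^3$,
\[
\|P_\epsilon^n\rho_Xf-\rho_XQ_tf\|_\infty\le C\|f\|_\infty(1+t+\log n)\sigma^2+C\|f\|_{(\beta)}\Err(t).
\]
\end{theorem}

\begin{proof}
Write $T=T_\epsilon=Q_\epsilon+E$. By Lemma \ref{lem:CW},
\[
\|T^nf-Q_tf\|_\infty\le\sum_{i=0}^{n-1}\|EQ_{i\epsilon}f\|_\infty\le C\|f\|_\infty\Big(\epsilon+\epsilon^2\sum_{i=1}^{n-1}\big(1+\tfrac1{i\epsilon}\big)\Big),
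\]
which gives the first term. By Lemma \ref{lem:one}, it remains to check hypotheses (a) and (b) of Lemma \ref{lem:multi} for $S=T$. Hypothesis (a) follows from \eqref{eq:T}, the bound $\sup T^n\le\sup T\le CN$, and the fact that $T^n(x,\cdot)$ is an average of the functions $T(z,\cdot)$.

For (b), we first show that $\sup T^n\le Ct_*^{-d/2}$. Since $\sup T^n$ is nonincreasing in $n$, we may assume $t\le1$. Expand $(Q_\epsilon+E)^n$ as in Lemma \ref{lem:pop}. A term with $i<n$ factors $E$ contains some $Q_{j\epsilon}$ with $j\ge n/(2i+2)$. Treating the term $E^n$ separately, we obtain
\[
\sup T^n\le C\sum_{i<n}\frac{(Ct)^i}{i!}\Big(\frac{2i+2}t\Big)^{d/2}+C(C/n)^{n-1}\epsilon^{-d/2}\le Ct^{-d/2}.
\]
Now (b) holds with $\Psi(y)=C\sigma^{-d}\,T^{n-1}[e^{-\|\cdot-y\|/\sigma}](x)$.
\end{proof}

\subsection{Out-of-sample extension and heat kernel estimator}

For a new point $x\in\calM$, define
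\[
\hat F_n(x)=\sum_j\hat Q(x,x_j)\,w_j\,(\hat P^{n-1}\rho_Xf)_j .
\]
Entrywise estimation of the heat kernel by matrix powers is proposed in \cite[Section 3.3]{CW}, where the rate is left open. For $\hat P$, we use the estimator $(\hat P^n)_{ij}/w_j$.

\begin{theorem}\label{thm:out}
Under the assumptions of Theorem \ref{thm:main}:
\begin{itemize}
\item[(i)] The statement of Theorem \ref{thm:main}(i) holds for $\sup_{x\in\calM}|\hat F_n(x)-Q_tf(x)|$.
\item[(ii)] With probability $1-O(N^{-\infty})$,
\[
\sup_{n\ge1}\max_{i,j}\big|(\hat P^n)_{ij}/w_j-\calH_{n\sigma^2}(x_i,x_j)\big|\le CN^{-A-1}.
\]
\end{itemize}
\end{theorem}

In (ii), $A$ can be taken arbitrarily large even if $p$ is only $C^1$. The error in Theorem \ref{thm:main} is thus caused by observing $f$ at finitely many points, and not by the unknown geometry.

\begin{proof}
We have $\hat F_n=\hat Q^nf$, and the proof of Theorem \ref{thm:main}(i) bounds $\hat Q^nf-Q_tf$ on all of $\calM$. Part (ii) for $n\le n_0=N^3$ is Lemma \ref{lem:multi}(i). For $n>n_0$, $\hat Q^n(x,y)$ is a convex combination of values of $\hat Q^{n_0}(\cdot,y)$. By Lemma \ref{lem:heat}, these values and $\calH_{n\epsilon}$ all equal $1/V(\calM)+O(N^{-A-1})$ on $\calE$.
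\end{proof}

\subsection{Lower bound for transition matrices}

Let $p_0=1/V(\calM)$, and let $\mathcal P_\alpha$ be the set of densities with $\|p-p_0\|_{C^\alpha}\le p_0/2$. The constants in Theorem \ref{thm:main} are uniform over $\mathcal P_\alpha$.

\begin{theorem}\label{thm:lower}
Fix $\calM$, $t>0$, $\beta\ge0$ and an integer $\alpha\ge1$. There is $c>0$, depending only on these, such that for large $N$:
\begin{itemize}
\item[(i)] For every measurable estimator $\hat u=\hat u(X,\rho_Xf)\in\R^N$,
\[
\sup_{\|f\|_{(\beta)}\le1}\E_{p_0}\|\hat u-\rho_XQ_tf\|_\infty\ge cN^{-1/2-\beta/d}.
\]
\item[(ii)] For every stochastic matrix $\Pi=\Pi(X)$ depending measurably on the samples,
\[
\sup_{p\in\mathcal P_\alpha}\ \sup_{\|f\|_{(\beta)}\le1}\E_p\|\Pi\rho_Xf-\rho_XQ_tf\|_\infty\ge cN^{-(\alpha+\beta)/d}.
\]
\end{itemize}
Both $\hat u$ and $\Pi$ may use knowledge of $\calM$ and $t$.
\end{theorem}

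A power of a transition matrix is stochastic, so both bounds apply to it, whatever the kernel, bandwidth or normalization. Together with Theorem \ref{thm:main}(ii), in which $\eta$ is arbitrarily small, this shows that the optimal exponent for transition matrices is $\beta/d+\min\{1/2,\alpha/d\}$. For $\alpha\ge d/2$ it is optimal among all estimators. For $\alpha<d/2$ we make no claim about signed or nonlinear estimators.

\begin{proof}
Let $s=\gamma N^{-1/d}$, with $\gamma$ a small constant. Choose $I$ disjoint geodesic balls of radius $s$, where $cs^{-d}\le I\le Cs^{-d}$. For small $\gamma$ we have $I\ge2N$. In the $i$-th ball, take smooth compactly supported functions $\chi_i,\varphi_i$ with values in $[0,1]$ and $j$-th derivatives $O(s^{-j})$, such that $\int\chi_i\,dV\ge cs^d$ and $\varphi_i=1$ on $\operatorname{supp}\chi_i$. For a small constant $c'$ and all signs $\xi\in\{\pm1\}^I$, the function
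\[
f_\xi=c's^\beta\sum_i\xi_i\chi_i
\]
has $\|f_\xi\|_{(\beta)}\le1$. Since $\calH_t$ is continuous and positive, $cs^d\le Q_t\chi_i\le Cs^d$ on $\calM$.

(i) Take the signs independent and uniform. Condition on $X$ and on the signs of the balls that contain a sample. This fixes $\hat u$. At least $I/2$ balls are empty, and their contribution to $Q_tf_\xi(x_1)$ is a sum of independent signs with coefficients at least $cs^{\beta+d}$. By symmetry and Khintchine's inequality, the conditional mean of $|\hat u_1-Q_tf_\xi(x_1)|$ is at least $cs^{\beta+d}\sqrt I\ge cs^{\beta+d/2}$. Averaging proves (i).

(ii) Let $\lambda=c''s^\alpha$. For $\omega\in\{0,1\}^I$, define
\[
p_\omega=\frac{p_0}{z_\omega}\Big(1+\lambda\sum_i\omega_i\varphi_i\Big),
\]
where $z_\omega\in[1,1+\lambda]$ is the normalizing constant. For small $c''$, every $p_\omega$ lies in $\mathcal P_\alpha$. Put $v_j=N^{-1}\sum_l\Pi_{lj}\ge0$ and
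\[
U_\omega(g)=\E_{p_\omega}\sum_jv_jg(x_j),\qquad M_\omega(g)=\int p_\omega\,Q_tg\,dV,\qquad B_\omega=U_\omega-M_\omega .
\]
The linear functional $B_\omega(f)$ is the expected average of the entries of $\Pi\rho_Xf-\rho_XQ_tf$. So the risk at $(p_\omega,f)$ is at least $|B_\omega(f)|$.

Suppose that $\omega_i=0$, and let $\omega'$ be obtained by changing this entry to $1$. Then $z_{\omega'}/z_\omega\le1+C\lambda s^d$. If some sample lies in $\operatorname{supp}\chi_i$, the likelihood ratio satisfies
\[
\prod_j\frac{p_{\omega'}(x_j)}{p_\omega(x_j)}=\Big(\frac{z_\omega}{z_{\omega'}}\Big)^N\prod_j(1+\lambda\varphi_i(x_j))\ge(1-C\lambda\gamma^d)(1+\lambda)\ge1+\frac\lambda2,
\]
provided that $C\gamma^d\le1/4$. The sum $\sum_jv_j\chi_i(x_j)$ is nonnegative, and it vanishes if no sample lies in $\operatorname{supp}\chi_i$. Therefore
\[
U_{\omega'}(\chi_i)\ge(1+\lambda/2)\,U_\omega(\chi_i).
\]
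The target changes much less. Indeed, $M_\omega(\chi_i)\ge cs^d$, while
\[
|M_{\omega'}(\chi_i)-M_\omega(\chi_i)|\le\|p_{\omega'}-p_\omega\|_{L^1}\|Q_t\chi_i\|_\infty\le C\lambda s^{2d}.
\]
For large $N$ it follows that $B_{\omega'}(\chi_i)-(1+\lambda/2)B_\omega(\chi_i)\ge c\lambda s^d$. Hence, for each $i$, the average of $|B_\omega(\chi_i)|$ over all $\omega$ is at least $c\lambda s^d$. Summing over $i$, we find one $\omega$ with $\sum_i|B_\omega(\chi_i)|\ge c\lambda$. Choose $\xi_i$ to be the sign of $B_\omega(\chi_i)$. Then $B_\omega(f_\xi)\ge cs^{\alpha+\beta}$, which proves (ii).
\end{proof}

\appendix
\section{Supporting lemmas}

\begin{lemma}[Heat kernel bounds]\label{lem:heat}
For all $j\ge0$, $t>0$ and $x,y\in\calM$,
\[
|\nabla_x^j\calH_t(x,y)|\le C_j\,t_*^{-(d+j)/2}e^{-\|x-y\|/\sqrt{t_*}}.
\]
For $t\ge1$, $|\calH_t(x,y)-1/V(\calM)|\le Ce^{-ct}$.
\end{lemma}

\begin{proof}
Let $d_\calM(x,y)\ge\|x-y\|$ be the geodesic distance. For $t\le1$, combine the bound $|\nabla_x^j\calH_t|\le C_j(d_\calM/t+t^{-1/2})^j\calH_t$ of \cite[Corollary 1.2]{Hsu} with the Gaussian bound $\calH_t\le Ct^{-d/2}e^{-cd_\calM^2/t}$ of \cite{Gri}. For $t\ge1$, both claims follow from the semigroup property and the spectral gap of $\Delta$.
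\end{proof}

\begin{lemma}[Consequences of \cite{CW}]\label{lem:CW}
For $0<s\le1$ and $t>0$,
\begin{gather*}
\|T_s-Q_s\|_{\infty\to\infty}+\|T_s-Q_s\|_{1\to1}\le Cs,\qquad\|(T_s-Q_s)g\|_\infty\le Cs^2\|g\|_{C^2},\\
\|Q_tf\|_{C^2}\le C(1+t^{-1})\|f\|_\infty .
\end{gather*}
\end{lemma}

\begin{proof}
The last bound follows from \cite[Lemma 2.4(ii)]{CW}, which states that $\|\nabla^jQ_tf\|_\infty\le Ct^{-j/2}\|f\|_\infty$ for $j=1,2$. For the others we may assume that $s$ is small. Put $e_g=(K_sg-q_sg)-(Q_sg-g)$. Then \cite[Lemma 2.1(i),(iii)]{CW} states that
\[
\|e_g\|_\infty\le Cs^2\|g\|_{C^2},\qquad\|e_g\|_\infty\le Cs\|g\|_\infty .
\]
Since $q_s=1+O(s)$, we get $\|K_s-Q_s\|_{\infty\to\infty}\le Cs$. The same bound holds in $\|\cdot\|_{1\to1}$ by symmetry of the kernels. In both norms $T_s-K_s$ is $O(s)$, which proves the first claim. The second follows from $(T_s-Q_s)g=(q_s^{-1}-1)(Q_sg-g)+e_g/q_s$ and $\|Q_sg-g\|_\infty\le s\|\Delta g\|_\infty$.
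\end{proof}

\begin{lemma}[Freedman's inequality \cite{Fre}]\label{lem:F}
Let $D_1,\dots,D_N$ be martingale differences with $|D_j|\le b$, whose conditional variances sum to at most $v$ almost surely. Then, for $u>0$,
\[
\Pr\Big[\Big|\sum_jD_j\Big|\ge u\Big]\le2\exp\Big(-\frac{u^2}{2(v+bu)}\Big).
\]
\end{lemma}

\end{document}
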